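# Anonymous Candidacy in Generative AI Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI arenas rank models from noisy pairwise votes, so a producer can gain by entering clones. The You-Rank-We-Rank mechanism of Hays et al. (2026) approximately removes this gain, but only if the platform knows which entries have the same owner. We ask whether clones can be deterred without that knowledge. If entries are free, they cannot. If entries receive votes in proportion to a budget, they can, and exactly. We give a mechanism, Rank-by-Betting, under which dividing a model's budget among aliases never helps. This holds for any number of votes and any voter preferences, with no ownership labels and no self-reports. We also determine the price of this guarantee. If a cloneproof mechanism's probability of an upset decays like the $\gamma$-th power of the standardized gap, then an entry with a small share $w$ of the votes needs, in the worst case, a lead of $(1-o(1))\sqrt{(2+\gamma)\log(1/w)}$ standard errors to be reliably ranked first. Our mechanism attains this constant for every $\gamma>0$. Without incentive constraints the constant is $2$.

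## 1 Introduction

Generative AI arenas (Chiang et al., 2024) show users the responses of two models, record which is preferred, and turn the votes into a public ranking. Leading models are separated by small margins, so the ranking is partly luck, and a producer who enters several copies of a model draws several times. Singh et al. (2025) observed identical copies receiving different ranks on a live platform.

Hays, Li, Flanigan and Raghavan (2026) call this the *lottery ticket effect*. Their remedy, You-Rank-We-Rank (YRWR), has each producer order its own entries and caps each score by the scores listed above it. They show that the gain from clones is then small when there are many models and many votes.

YRWR does not need to know which entries are clones. It does need to know which entries have the same owner, because its correction acts only within one producer's list. A clone filed through a subsidiary, a partner or a hosting service heads its own list and is never corrected. This leads to two questions:

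1. Can an arena deter clones when it cannot tell who owns what?
2. If so, what does this cost in accuracy?

**Our approach and contributions.** We keep the producers and leaderboard utilities of Hays et al. and hide ownership from the platform. Some resource must then be scarce (Proposition 3.1). We take it to be the votes: entries are sampled in proportion to a budget, such as the inference credits their producers supply.

*A lower bound for all mechanisms.* In Section 3 we show that cloneproofness forces a trade-off between avoiding upsets among well-funded entries and recognizing a superior entry with a small share. The trade-off is the constant $2+\gamma$ above.

*An exactly cloneproof mechanism that meets the bound.* In Section 4 we introduce Rank-by-Betting (RBB), which ranks entries by randomized lower confidence bounds. The best score among any set of aliases is stochastically dominated by the score of one entry holding their combined budget, and all other scores are unaffected. There is no additive error, and the Bradley–Terry model is not assumed. RBB attains the constant $2+\gamma$, and on large arenas with equal shares it orders pairs essentially as the status quo does. We also treat near-clones and producers who shift votes toward their luckiest alias.

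**Related work.** The closest work is Hays et al. (2026). Like the replication-proof bandits of Shin et al. (2022), it uses ownership labels. Procaccia et al. (2025) instead use a distance between alternatives. Khosravi and Huo (2026) certify leaderboard claims by betting and correct for the best of $V$ variants, with $V$ fixed in advance.

Maximal lotteries need no such information and are clone-invariant when preferences are known exactly (see Khalaf et al., 2026). Hirota (2026) shows that this kind of invariance can fail under sampling noise, for instance when a model's votes are split among aliases. That paper also gives a logarithmic lower bound for detecting one challenger among many clones. Our lower bound uses a similar pair of instances, in the manner of the constrained risk inequality of Brown and Low (1996). Its new feature is the term $\gamma$, which comes from incentives.

Tying influence to a scarce resource is the standard response to false identities (Douceur, 2002; Lambert et al., 2008; Chen et al., 2019). The added difficulty here is that each identity also gets its own noisy measurement. Our construction uses mixtures of bets (Robbins, 1970; Waudby-Smith and Ramdas, 2024), randomized thresholds (Ramdas and Manole, 2023), importance weights (Auer et al., 2002), and the exponential race behind Luce's choice rule (Yellott, 1977). To our knowledge, it has not been observed that these combine into a score that never rewards splitting a sample.

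## 2 Setup

**Producer actions.** Each producer has finitely many distinct models. It assigns a budget to each model it enters, and divides that budget among finitely many *entries*, all copies of the model. There are $m$ entries in total. The *share* $w_j>0$ of entry $j$ is its fraction of the total budget, so $\sum_j w_j=1$.

**Pairwise voting.** The platform runs $N\ge1$ independent battles. The number $N$ may depend on the total budget but not on its division. A battle has two slots, each filled independently by entry $j$ with probability $w_j$. If the slots hold $j$ and $\ell$, the first wins with probability $p_{j\succ\ell}=1-p_{\ell\succ j}$, which depends only on the underlying models. A battle of an entry against itself counts as one win and one loss.

The probabilities are otherwise arbitrary. We call the arena *Bradley–Terry (BT)* if $p_{j\succ\ell}=e^{R_j}/(e^{R_j}+e^{R_\ell})$ for some qualities $R$.

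The *record* lists the slots and outcomes of all battles. Let $S_j$ and $F_j$ count the wins and losses of $j$, and write

$$q_j=\sum_\ell w_\ell\,p_{j\succ\ell},\qquad \hat q_j=\frac{S_j}{S_j+F_j},\qquad n_j=2Nw_j,\qquad \mathrm{se}_j=\frac1{2\sqrt{n_j}}.$$

These are the true win rate, the empirical win rate, the expected number of votes, and the standard error of a win rate near $1/2$. In a BT arena, $q$ and $R$ order the entries identically.

The design of Hays et al., with $s$ votes per pair, corresponds to $w_j=1/m$ and $N=s\binom m2$, except that we draw pairs at random. In their design the maximum likelihood ranking is the ranking by empirical win rate (their Lemma B.1). We therefore call ranking by $\hat q$ the *status quo*.

**Mechanism.** A mechanism maps the shares and the record to a possibly random ranking of the entries. It observes neither owners nor underlying models.

**Utilities and leaderboards.** A leaderboard $L$ is a set of models, and an entry belongs to $L$ when its model does. Producer $i$ has weights $\nu_i(L)\ge0$ summing to one. It earns $\nu_i(L)$ for each $L$ whose highest-ranked entry it owns.

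**Definition 2.1 (Cloneproofness).** A mechanism is *cloneproof* if, in every arena, replacing a producer's copies of a model by one entry with their total share does not lower that producer's expected utility.

Thus, whatever budgets a producer chooses and whatever its rivals do, one entry per model is optimal. Money for an additional clone is at least as well spent on the original.

## 3 The Limits of Ownership-Blind Mechanisms

**The effects of aliases.** Hays et al. note that $k$ clones win in proportion to their number under the status quo when all models are equally good. Without ownership labels, this is true of every mechanism.

**Proposition 3.1 (Free entries cannot be protected).** *Suppose all entries get equal shares at no cost and are labeled in uniformly random order. Under any mechanism, a producer entering $k$ clones against one equally good rival is ranked first with probability $k/(k+1)$.*

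*Proof.* The record, and hence the winning label, is independent of which label belongs to the rival. ∎

Charging for votes does not by itself solve the problem.

**Example 3.2 (Perfect records are cheap).** Use the status quo, with unsampled entries ranked last. A rival has one entry of share $1/2$, and a producer divides the other half equally among $k$ clones. As $k\to\infty$, with probability tending to one no clone fills two slots. A battle between clones then gives one of them a perfect record, while a battle of the rival against itself spoils the rival's. So the producer wins with probability at least $1-2(3/4)^N-o(1)$, however poor its model.

At the other extreme, ranking by share is cloneproof but ignores the votes. We measure accuracy in two ways, one for large entries and one for small entries.

**Definition 3.3 (Upset exponent and resolution).**

- A mechanism has *upset exponent* $\gamma\ge0$ if there is a constant $K$ with the following property. In every BT arena with two entries of share $1/2$ whose win rates differ by $x>0$, the worse entry is ranked first with probability at most $K(x\sqrt N)^{-\gamma}$.
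- A mechanism has *resolution* $\kappa\ge0$ if $\Pr(j\text{ is ranked first})\to1$ along every sequence of BT arenas, each with a distinguished entry $j$, such that

$$w_j\to0,\qquad \frac{n_j}{\log(1/w_j)}\to\infty,\qquad q_j-\max_{\ell\ne j}q_\ell\ \ge\ \mathrm{se}_j\sqrt{\kappa\log(1/w_j)}.$$

A platform wants $\gamma$ large and $\kappa$ small. Cloneproofness puts these goals in conflict.

**Theorem 3.4 (The price of cloneproofness).** *Every mechanism with resolution $\kappa$ has $\kappa\ge2$. If it is also cloneproof and has upset exponent $\gamma$, then*

$$\kappa\ge2+\gamma.$$

Intuitively, an underdog that rarely wins as one entry must rarely win after splitting into $k$ clones. Each clone then wins so rarely that even a better model in its place cannot produce enough evidence. The proof is in Appendix B.

In particular, no cloneproof mechanism with finite resolution makes upsets exponentially rare.

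## 4 The Rank-by-Betting Mechanism

For each level $t$, imagine a gambler who bets that an entry's win rate exceeds $t$. The gambler's initial capital is the entry's share. The entry's score is the highest level at which the gambler's final wealth, integrated over bet sizes, clears a random threshold.

> **Algorithm 1: Rank-by-Betting (RBB), with parameter $\gamma>0$**
>
> **Input:** the number of battles $N$, and each entry's share $w_j$, wins $S_j$ and losses $F_j$.
>
> 1. For $t\in[0,1]$, let
> $$W_j(t)=w_j\,(w_j\sqrt N)^\gamma\int_0^1\big(1+\beta(1-t)\big)^{S_j}(1-\beta t)^{F_j}\,\gamma\beta^{\gamma-1}\,d\beta .$$
> Set $W_j(t)=e^{-t}W_j(0)$ for $t<0$, and $W_j(t)=e^{1-t}W_j(1)$ for $t>1$.
> 2. Draw independent $\xi_j\sim\mathrm{Exp}(1)$, and let $T_j=\max\{t:W_j(t)\ge\xi_j\}$.
>
> **Output:** the ranking by decreasing $T_j$, and scores $\check q_j$ equal to $T_j$ clipped to $[0,1]$.

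Each $W_j$ is positive, continuous and nonincreasing, with limits $\infty$ and $0$. Given the record, the $T_j$ are therefore independent, with

$$\Pr(T_j<t\mid\text{record})=e^{-W_j(t)}.\tag{4.1}$$

Ties have probability zero.

**Intuition: Why do aliases not help?** Let $y_r\in\{0,1\}$ indicate a win in slot $r$. Substituting $\lambda=\beta w_j$ gives, for $t\in[0,1]$,

$$W_j(t)=N^{\gamma/2}\int_0^{w_j}V_j(\lambda,t)\,\gamma\lambda^{\gamma-1}d\lambda,\qquad V_j(\lambda,t)=w_j\prod_{r\text{ held by }j}\Big(1+\frac{\lambda(y_r-t)}{w_j}\Big).\tag{4.2}$$

An alias with half the share sees half the votes and bets twice as hard on each. Splitting therefore cannot raise expected total wealth, even conditionally on every vote the model received. By (4.1), the chance that some alias clears level $t$ is a concave function of total wealth. The extra randomness from splitting can only hurt.

### 4.1 Exact cloneproofness of RBB

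**Theorem 4.1 (Exact cloneproofness).** *RBB is cloneproof for every $\gamma>0$, every $N$ and all voter preferences. Merging two or more copies strictly raises their owner's expected utility whenever a leaderboard that it values contains both those copies and a rival's entry.*

The proof is in Appendix C. It couples the two arenas so that all other entries have identical scores. Thus the *new competitor effect*, which causes the additive error in the guarantee for YRWR, is absent.

### 4.2 Accuracy of RBB

The next theorem says that no choice of budgets buys an inflated score. It also says that how far an entry can be underrated depends only on its own share and $N$.

**Theorem 4.2 (Accuracy).** *In every arena, RBB satisfies the following.*

*(a) For all $x>0$,*

$$\Pr\big(\check q_j\ge q_j+x\text{ for some }j\big)\le\Gamma(1+\gamma)\,(2x\sqrt N)^{-\gamma}.$$

*(b) For every $\varepsilon>0$ there are $c\in(0,1/4)$ and $C>0$, depending only on $\gamma$ and $\varepsilon$, such that if $0<\rho\le c$ and $(\rho/\mathrm{se}_j)^2\ge(1+\varepsilon)(2+\gamma)\log(1/w_j)+C$, then*

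$$\Pr(\check q_j<q_j-\rho)\le2\exp\big(-c\,(\rho/\mathrm{se}_j)^2\big).$$

**Corollary 4.3 (Optimality).** *RBB has upset exponent $\gamma$ and has resolution $\kappa$ for every $\kappa>2+\gamma$. Moreover, there is a constant $C_\gamma$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, all entries satisfy*

$$-C_\gamma\sqrt{\frac{\log(2/(w_j\delta))}{n_j}}\ \le\ \check q_j-q_j\ \le\ \frac{C_\gamma\,\delta^{-1/\gamma}}{\sqrt N}.$$

The proofs are in Appendix D. Together with Theorem 3.4, they show that **the infimum of the resolutions of cloneproof mechanisms with upset exponent $\gamma$ is exactly $2+\gamma$.**

The term $\gamma$ is due entirely to incentives. A platform indifferent to clones could use majority vote in arenas with two equal shares, and RBB with a tiny parameter elsewhere. It would then have every upset exponent, and resolution arbitrarily close to $2$.

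RBB's scores are conservative, but with equal shares the deductions nearly cancel. The randomness it adds is then negligible compared with the sampling noise.

**Proposition 4.4 (Agreement with the status quo).** *Fix $\gamma,\eta,\varepsilon>0$. Let $m\to\infty$ with $w_j=1/m$ and $q_j\in[\eta,1-\eta]$ for all $j$, and $N=s\binom m2$ for any $s=s(m)\ge1$. Write $n=s(m-1)$ for the common value of $n_j$. Then*

$$\max_{j\ne\ell}\ \Pr\big(\hat q_j\ge\hat q_\ell+\varepsilon/\sqrt n\ \text{ and RBB ranks }\ell\text{ above }j\big)\to0.$$

This and the remaining propositions are proved in Appendix E.

### 4.3 Near-clones and a reference-panel variant

A producer may also divide a budget among weaker variants of a model, such as earlier checkpoints. We assume that these belong to the same leaderboards as the model. The only obstacle to an exact guarantee is that the producer's entries battle one another.

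The *panel design* removes this obstacle. It runs $2N$ battles, each between one entry drawn by share and an unscored opponent drawn from a fixed reference panel. Here $q_j$ denotes the probability of beating the panel.

**Proposition 4.5 (Near-clones).** *Suppose a producer divides the share $w$ of a model among variants instead of entering the model once.*

*(a) In a BT arena, suppose the model has quality $R$, the variants have qualities in $[R-\Delta,R]$, and the producer's entries have total share $b$. Then its gain under RBB is at most $\Delta\sqrt{Nwb/8}$.*

*(b) In the panel design, Theorems 4.1 and 4.2 hold as stated. If no variant has a higher win rate than the model, the producer does not gain.*

For variants within a constant number of standard errors of the model, the bound in (a) is $O(\sqrt b)$, however many variants there are.

### 4.4 An adaptive RBB variant

Finally, suppose a producer may watch the votes and shift traffic among its aliases. Before battle $h$, it uses the record so far to choose shares $w_{j,h}>0$ for its copies of a model, with fixed total $w$. All other shares stay fixed.

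Modify (4.2) in three places. Use initial capital $w_{j,1}$, divide each bet by the share in force during that battle, and integrate up to $\min_h w_{j,h}$. For constant shares this is Algorithm 1.

**Proposition 4.6 (Adaptive aliases).** *No such strategy gives higher expected utility than one entry with constant share $w$.*

## 5 Discussion

An arena can deter clones without identifying producers, provided that votes are scarce. The price is a trade-off between upsets and resolution, which RBB meets with the best possible constant.

Three limitations remain. First, a larger budget reduces an entry's deduction, so budgets matter in close races. Theorem 4.2 bounds this advantage, but we do not analyze how much producers choose to spend.

Second, a producer with a fixed total budget may prefer to enter fewer distinct models. Some such cost is unavoidable. Suppose entries $j$ and $j'$ are equally good, and a cloneproof mechanism ranks $j'\succ\ell\succ j$ against a sole rival $\ell$ with positive probability. Then $j$ beats $\ell$ strictly less often than the higher-ranked of $j,j'$ does, and so strictly less often than it would with both shares.

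Third, outside the panel design, a producer can still alter the true win rates by entering unrelated models, as studied by Fleisig et al. (2026). Whether an exact guarantee can cover that attack without a reference panel is an open question.

## A Preliminary Lemmata

**Lemma A.1.** *If $g_0,g_1\ge0$ and $(g_1-1)(g_0-1)\le0$, then*

$$\mathbb E\big[g_1^{S_j}g_0^{F_j}\big]\le\exp\big(n_j\,[\,q_jg_1+(1-q_j)g_0-1\,]\big).$$

*Proof.* One battle contributes the nonnegative factor $(1+G_1)(1+G_2)$, where $G_r=\mathbf 1\{\text{slot }r\text{ holds }j\}(g_{y_r}-1)$. Each $G_r$ has mean $w_j[q_jg_1+(1-q_j)g_0-1]$. Exactly one slot wins, so $G_1G_2\le0$. The factor therefore has mean at most $1+2\mathbb EG_1\le e^{2\mathbb EG_1}$. Multiply over the $N$ independent battles. ∎

**Lemma A.2.** *If the log-odds of two Bernoulli laws differ by at most $\Delta$, then their log-likelihood ratio is at most $\Delta$ in absolute value, and their Kullback–Leibler divergence is at most $\Delta^2/8$.*

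*Proof.* At log-odds $\theta$, outcome $y$ has log-probability $y\theta-\psi(\theta)$, where $\psi(\theta)=\log(1+e^\theta)$. This is 1-Lipschitz in $\theta$. The divergence is a first-order Taylor remainder of $\psi$, and $\psi''\le1/4$. ∎

## B Proof of Theorem 3.4

We prove the second claim. The first follows from the same argument with $\gamma=0$, because the bound in Step 1 is then trivial and needs no cloneproofness.

Suppose $\kappa<2+\gamma$, and choose $\kappa<\kappa'<\kappa''<2+\gamma$. We compare three BT arenas with $N=k^2$ battles, as $k\to\infty$.

**Step 1: Some clone almost never wins.** Arena $A$ has two entries of share $1/2$, with qualities $0$ and $k^{-1/2}$. Their win rates differ by $x=(1+o(1))/(4\sqrt k)$, so $x\sqrt N=(1+o(1))\sqrt k/4$. The worse entry is therefore first with probability $O(k^{-\gamma/2})$.

Arena $B$ splits the worse entry into $k$ clones of share $1/(2k)$. Let their owner value only the leaderboard of all models. By cloneproofness, the probability that some clone is first is $O(k^{-\gamma/2})$. Only one entry can be first, so some clone $j$ has

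$$P_B(j\text{ first})=O(k^{-1-\gamma/2}).$$

**Step 2: A better model in its place must win.** Arena $C$ is arena $B$ with the quality of $j$ raised to $\Delta=2\sqrt{\kappa'\log k/k}$. Here $n_j=k$ and $\mathrm{se}_j=1/(2\sqrt k)$. All qualities tend to zero, and the logistic function has slope $1/4$ at zero. Hence

$$q_j-\max_{\ell\ne j}q_\ell=(1+o(1))\frac{\Delta-k^{-1/2}}4=(1+o(1))\,\mathrm{se}_j\sqrt{\kappa'\log(1/w_j)}.$$

Since $\kappa'>\kappa$, resolution $\kappa$ requires $P_C(j\text{ first})\to1$.

**Step 3: Change of measure.** Let $\Lambda$ be the log-likelihood ratio of the record under $C$ against $B$. It is a sum of $k^2$ independent terms. A term vanishes unless its battle involves $j$, which has probability at most $1/k$. By Lemma A.2,

$$\mathbb E_C\Lambda\le\frac{k\Delta^2}{8}=\frac{\kappa'}2\log k,\qquad \mathrm{Var}_C\,\Lambda\le k\Delta^2=4\kappa'\log k.$$

Chebyshev's inequality gives $P_C(\Lambda>\frac{\kappa''}2\log k)\to0$. The mechanism sees the same shares in $B$ and $C$, so

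$$P_C(j\text{ first})\le o(1)+k^{\kappa''/2}P_B(j\text{ first})=o(1)+O\big(k^{(\kappa''-2-\gamma)/2}\big)\to0.$$

This contradicts Step 2. ∎

## C Proof of Theorem 4.1

Let $J$ be the set of copies, with $|J|\ge2$. Let $*$ be the merged entry, with share $w=\sum_{j\in J}w_j$. We couple the two arenas and then compare wealth, scores and utilities in turn.

**Step 1: Coupling.** Generate the record of the merged arena. Relabel each slot held by $*$ independently, choosing $j\in J$ with probability $w_j/w$, and keep all outcomes. Win probabilities depend only on the underlying models, so the result has the law of the split arena's record.

Entries outside $J$ have the same shares, wins and losses in both arenas. Give them the same thresholds $\xi_\ell$, so that their $T_\ell$ coincide. Let $\mathcal G$ be the $\sigma$-field generated by the merged record and these thresholds.

**Step 2: Wealth.** Fix $t\in[0,1]$, $j\in J$ and $\lambda\le w_j$. Given $\mathcal G$, a slot $r$ of $*$ contributes to $V_j$ the factor $1+\lambda(y_r-t)/w_j$ with probability $w_j/w$, and the factor $1$ otherwise. These factors are conditionally independent, so

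$$\mathbb E[V_j(\lambda,t)\mid\mathcal G]=w_j\prod_{r\text{ held by }*}\Big(1+\frac{\lambda(y_r-t)}w\Big)=\frac{w_j}w\,V_*(\lambda,t).$$

We have $V_*(\lambda,t)>0$ for $\lambda<w$, and each $w_j<w$. Thus (4.2) gives

$$\mathbb E\Big[\sum_{j\in J}W_j(t)\,\Big|\,\mathcal G\Big]=\sum_{j\in J}\frac{w_j}w\,N^{\gamma/2}\int_0^{w_j}V_*(\lambda,t)\,\gamma\lambda^{\gamma-1}d\lambda\ <\ W_*(t).$$

Outside $[0,1]$ all wealths are extended by the same factor, so this inequality holds for every real $t$.

**Step 3: Scores.** By (4.1) and Jensen's inequality, for every $t$,

$$\Pr\Big(\max_{j\in J}T_j<t\,\Big|\,\mathcal G\Big)=\mathbb E\Big[e^{-\sum_{j\in J}W_j(t)}\,\Big|\,\mathcal G\Big]>e^{-W_*(t)}=\Pr(T_*<t\mid\mathcal G).$$

**Step 4: Utilities.** Fix a leaderboard. If it does not contain the copies, or contains no rival entry, the producer's outcome is the same in both arenas.

Otherwise, let $\tau$ be the largest $T_\ell$ among its rival entries. This is $\mathcal G$-measurable. If another of the producer's entries on the leaderboard exceeds $\tau$, the producer wins in both arenas. If not, it wins exactly when its best copy exceeds $\tau$, and by Step 3 this is strictly more likely after merging. The last case has positive probability, because the scores are independent given the record and the probabilities in (4.1) lie strictly between $0$ and $1$.

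Summing over leaderboards proves both claims. ∎

## D Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2(a).** Fix $j$ and let $t=q_j+x$. If $t>1$, then $\check q_j\ge t$ is impossible. Otherwise, Lemma A.1 with $g_y=1+\beta(y-t)$ gives

$$\mathbb EW_j(t)\le w_j(w_j\sqrt N)^\gamma\int_0^\infty e^{-n_j\beta x}\gamma\beta^{\gamma-1}d\beta=w_j\,\Gamma(1+\gamma)\,(2x\sqrt N)^{-\gamma}.$$

By (4.1), $\Pr(\check q_j\ge t)=\mathbb E[1-e^{-W_j(t)}]\le\mathbb EW_j(t)$. Now sum over $j$. ∎

**Proof of Theorem 4.2(b).** Drop the subscript $j$, and let $t=q-\rho$. We may assume $t>0$, since otherwise the event is empty. Set

$$\alpha=\frac{\varepsilon}{5(1+\varepsilon)},\qquad A=2n\rho^2=\tfrac12(\rho/\mathrm{se})^2,\qquad \beta_0=4\rho,$$

and define

$$f(\beta)=S\log(1+\beta(1-t))+F\log(1-\beta t).\tag{D.1}$$

Choose $c\le\alpha^2/2$ small enough that $(1+\alpha)(1+4c^2)(1-4c)^{-3}\le1+2\alpha$.

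**Step 1: The bet $\beta_0$ does well.** Let $y$ be Bernoulli with mean $q$, and let $z=\beta_0(y-t)$. Then $|z|\le4\rho$, $\mathbb Ez=4\rho^2$, and $\mathbb Ez^2\le4\rho^2(1+4\rho^2)$. By Taylor's theorem,

$$\mathbb E(1+z)^{-\alpha}-1\ \le\ -\alpha\,\mathbb Ez+\frac{\alpha(1+\alpha)}{2(1-4\rho)^3}\,\mathbb Ez^2\ \le\ -2\alpha(1-2\alpha)\rho^2.$$

Lemma A.1 with $g_y=(1+\beta_0(y-t))^{-\alpha}$ now gives $\mathbb Ee^{-\alpha f(\beta_0)}\le e^{-\alpha(1-2\alpha)A}$. By Markov's inequality,

$$\Pr\big(f(\beta_0)<(1-3\alpha)A\big)\le e^{-\alpha^2A}.$$

**Step 2: The mixture does well.** Suppose $f(\beta_0)\ge(1-3\alpha)A$. Since $f$ is concave and $f(0)=0$, we have $f\ge(1-4\alpha)A$ on $[(1-\alpha)\beta_0,\beta_0]$. Restrict the integral defining $W(t)$ to this interval, and use $(w\sqrt N\beta_0)^2=4wA$. This gives

$$W(t)\ge\big(1-(1-\alpha)^\gamma\big)\,w^{1+\gamma/2}\,(4A)^{\gamma/2}\,e^{(1-4\alpha)A}.$$

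The hypothesis on $\rho$ implies $w^{1+\gamma/2}\ge e^{-A/(1+\varepsilon)}=e^{-(1-5\alpha)A}$ and $A\ge C/2$. For $C$ large enough in terms of $\gamma$ and $\varepsilon$, it follows that

$$W(t)\ge\big(1-(1-\alpha)^\gamma\big)(4A)^{\gamma/2}e^{\alpha A}\ge A.$$

Combining the two steps with (4.1),

$$\Pr(\check q<t)=\mathbb Ee^{-W(t)}\le e^{-\alpha^2A}+e^{-A}\le2e^{-c(\rho/\mathrm{se})^2}.\qquad∎$$

**Proof of Corollary 4.3.** *Upsets.* Take $c$ from part (b) with $\varepsilon=1$. An upset at gap $x$ requires that the worse entry be overrated by at least $x/2$, or that the better entry be underrated by more than $cx$. Once $x\sqrt N$ exceeds a constant, Theorem 4.2 bounds the total probability by

$$\Gamma(1+\gamma)(x\sqrt N)^{-\gamma}+2e^{-4c^3x^2N}=O\big((x\sqrt N)^{-\gamma}\big).$$

For smaller $x\sqrt N$, the required bound holds by enlarging $K$.

*Resolution.* Choose $\varepsilon$ and $\kappa'$ with $(1+\varepsilon)(2+\gamma)<\kappa'<\kappa$. Along a sequence as in Definition 3.3, let

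$$\rho=\mathrm{se}_j\sqrt{\kappa'\log(1/w_j)},\qquad x=(\sqrt\kappa-\sqrt{\kappa'})\,\mathrm{se}_j\sqrt{\log(1/w_j)}.$$

Then $\rho\to0$, $\rho/\mathrm{se}_j\to\infty$ and $x\sqrt N\to\infty$. By Theorem 4.2, with probability tending to one, $\check q_j\ge q_j-\rho\ge q_\ell+x>\check q_\ell$ for all $\ell\ne j$.

*Simultaneous bound.* Part (a) gives the upper bound with failure probability $\delta/2$. For the lower bound, take $\varepsilon=1$ and $\rho_j=C'\mathrm{se}_j\sqrt{\log(2/(w_j\delta))}$, with $C'$ large in terms of $\gamma$. If $\rho_j\le c$, part (b) gives $\Pr(\check q_j<q_j-\rho_j)\le w_j\delta/2$. If $\rho_j>c$, then $\check q_j\ge q_j-\rho_j/c$ holds trivially. A union bound finishes the proof. ∎

## E Additional proofs

**Proof of Proposition 4.4.** Fix $j\ne\ell$. Implied constants and $o(1)$ terms below are deterministic and uniform over pairs. Let $\tau=C'\sqrt{\log m/n}$, with $C'$ large in terms of $\gamma$. Since $n\ge m-1$, we have $\tau=o(n^{-1/4})$.

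The win and loss counts are binomial with variance at most $n$. By Chebyshev's inequality and Theorem 4.2, with probability $1-o(1)$ both $h\in\{j,\ell\}$ satisfy

$$|T_h-q_h|\le\tau,\qquad|S_h-nq_h|\le n\tau,\qquad|F_h-n(1-q_h)|\le n\tau.$$

Work on this event, and suppose that $\hat q_j\ge\hat q_\ell+\varepsilon/\sqrt n$ and $T_\ell>T_j$. Together these force $|q_j-q_\ell|=O(\tau)$. Put $t=T_\ell$, and define $f_h$ by (D.1) at this $t$. Then

$$D_h:=f_h'(0)=(S_h+F_h)(\hat q_h-t)=n(\hat q_h-t)+O(\log m).$$

Hence $D_h=O(n\tau)$ and $D_j-D_\ell\ge\varepsilon\sqrt n-O(\log m)$. Let $B=(\log m)^{1/4}$. We divide the integral defining $W_\ell(t)$ into three ranges, noting that its prefactor is $m^{-1}(n/(2m))^{\gamma/2}$.

- *Small bets, $\beta\le B/\sqrt n$.* Here $f_\ell(\beta)\le\beta D_\ell=O((\log m)^{3/4})$. This range contributes at most $m^{-1}(B^2/(2m))^{\gamma/2}e^{O((\log m)^{3/4})}=o(1)$.
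- *Large bets, $\beta\ge n^{-1/4}$.* The inequality $\log(1+z)\le z-z^2/4$ on $(-1,1]$ gives $f_\ell(\beta)\le\beta D_\ell-\Omega(\beta^2n)\le-\Omega(\sqrt n)$. This range also contributes $o(1)$.
- *Intermediate bets.* Here $f_j(\beta)-f_\ell(\beta)=\beta(D_j-D_\ell)+O(\beta^2n\tau)\ge\beta\varepsilon\sqrt n/2\ge B\varepsilon/2$ for large $m$.

Since $W_\ell(t)=\xi_\ell$, we obtain $W_j(t)\ge e^{B\varepsilon/2}(\xi_\ell-o(1))$. But $T_j<t$ means $\xi_j>W_j(t)$. The event $\xi_j>e^{B\varepsilon/2}(\xi_\ell-o(1))$ has probability $o(1)$, because $B\to\infty$. ∎

**Proof of Proposition 4.5.** Turning a loss into a win raises an entry's wealth at every level. For a fixed threshold, it therefore cannot lower the entry's score.

(a) First let the variants play with quality $R$ in all battles against rivals. Under the monotone coupling of outcomes, this only moves wins from rivals to the producer, so its utility does not fall.

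Next let the variants play with quality $R$ in all remaining battles. A battle is affected only if it pairs a variant with an entry of the same producer, which has probability at most $2wb$. Its log-odds then change by at most $\Delta$. By Lemma A.2, the divergence between the two laws of the record is at most $Nwb\Delta^2/4$. Utilities lie in $[0,1]$, so by Pinsker's inequality the expected utility changes by at most $\Delta\sqrt{Nwb/8}$. The variants are now exact clones, and Theorem 4.1 applies.

(b) Lemma A.1 still holds, since each of the $2N$ battles contributes an independent factor $1+G_1$. The proofs of Theorems 4.1 and 4.2 are then unchanged. Replacing each variant by the model only turns some of its losses into wins, and affects no other entry. Now apply Theorem 4.1. ∎

**Proof of Proposition 4.6.** Condition on any private randomness of the producer. Generate the merged record first. Then relabel its battles in order, giving each slot of $*$ in battle $h$ to $j$ with probability $w_{j,h}/w$, independently for the two slots. These shares depend only on earlier battles, so this yields the law of the adaptive arena.

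Fix $t\in[0,1]$, $\lambda\le w$ and a copy $j$. Multiply the factor that battle $h$ contributes to $V_j$ by $\mathbf 1\{\lambda\le w_{j,h}\}$. The result is nonnegative. Given $\mathcal G$ and all earlier labels, its mean is that indicator times the factor that battle $h$ contributes to $V_*$, as in Step 2 of Appendix C. Conditioning backward from the last battle gives

$$\mathbb E\Big[V_j(\lambda,t)\,\mathbf 1\{\lambda\le\min_h w_{j,h}\}\,\Big|\,\mathcal G\Big]\le\frac{w_{j,1}}w\,V_*(\lambda,t).$$

Integrating over $\lambda$ and summing over copies yields $\mathbb E[\sum_jW_j(t)\mid\mathcal G]\le W_*(t)$, which extends to all real $t$ as before. Steps 3 and 4 of Appendix C now apply with weak inequalities. ∎
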